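# The Complexity of the Repeated Median: PSPACE-Completeness in Variable Dimension and Tight Bounds under SETH in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel's repeated median is a regression estimator with a 50% breakdown point. For $n$ points in the plane it can be computed in $O(n\log n)$ expected time, and in a fixed dimension $d$ the best known bound is $O(n^{d-1}\log n)$. In this paper we show that its nested medians can simulate alternating quantifiers. Consequently, when the dimension is part of the input, deciding the sign of a repeated median slope is PSPACE-complete, even for points in general position. Assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, we also show that the exponent $d-1$ is optimal for every fixed $d\ge3$, and that the repeated median line cannot be maintained under $n$ arbitrary insertions in $O(n^{2-\varepsilon})$ total time.

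**Key Words.** Repeated median estimator, Robust estimators, PSPACE-completeness, Conditional lower bounds, Computational geometry.

## 1. Introduction.

A hyperplane fitted by least squares can be moved arbitrarily far by one bad observation. Robust estimators avoid this, typically by replacing sums with medians, and the price is paid in running time.

We consider $n\ge d$ points $(x_1,\dots,x_{d-1},y)$ in $\mathbb R^d$. They are in *general position* if any $d$ of them span a nonvertical hyperplane and no $d+1$ lie on a common hyperplane. For a set $I$ of $d$ points, the *elemental slope* $\theta(I)$ is the coefficient of $x_{d-1}$ in the equation $y=\theta_0+\theta_1x_1+\dots+\theta_{d-1}x_{d-1}$ of the hyperplane through $I$. (The other slopes are obtained by permuting coordinates.) The *median* of $m$ numbers is the one of rank $\lceil m/2\rceil$. Three classical estimators are the following.

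**Theil–Sen estimator:** The slope is the median of all $\binom nd$ elemental slopes. In the plane it can be found in $O(n\log n)$ time [4]. In variable dimension it can be found in polynomial time with a counting (PP) oracle, by binary search.

**LMS estimator:** Rousseeuw's least median of squares estimator [17] minimizes the median squared residual. It can be computed in $O(n^2)$ time in the plane [6] and in $O(n^d\log n)$ expected time in fixed dimension [8]. In variable dimension it is NP-hard [2], and an NP oracle suffices to compute it in polynomial time.

**RM estimator:** Siegel's repeated median [19] extends $\theta$ to sets $S$ of fewer than $d$ points by the rule
$$\theta(S)=\operatorname*{med}_{p\notin S}\ \theta(S\cup\{p\}).$$
The *RM-slope* is $\theta^*=\theta(\emptyset)$. In the plane, Stein and Werman [20] computed it in $O(n\log^2n)$ time, and Matoušek, Mount, and Netanyahu [13] in $O(n\log n)$ expected time. The latter method extends to an $O(n^{d-1}\log n)$ expected-time algorithm for fixed $d$ [13], [14].

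The algorithm of [13] finds the outer median while evaluating only a few inner ones, so that two nested medians cost about as much as sorting. One might hope for a similar saving at each further level of nesting. We give strong evidence that there is none, and that in high dimensions the RM estimator is the hardest of the three.

Our main result is that deciding whether $\theta^*>0$ is PSPACE-complete when $d$ is part of the input and the coordinates are integers written in binary (Theorem 3.2). Neither of the other two estimators can be PSPACE-hard unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{PP}}$. With $d$ as a parameter, the problem is hard for the class AW[∗], which contains the whole W-hierarchy.

Our other two results assume SETH for randomized algorithms. For every fixed $d\ge3$ and $\varepsilon>0$, the sign of $\theta^*$ cannot be found in $O(n^{d-1-\varepsilon})$ time (Theorem 4.2). In the plane, $n$ insertions cannot be processed in $O(n^{2-\varepsilon})$ time, so rerunning the algorithm of [13] after each insertion attains the optimal exponent (Theorem 4.3).

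We know of no earlier hardness results of these kinds for the RM estimator. Bernholt [2] proved hardness for LMS and several other estimators defined by optimization. Erickson, Har-Peled, and Mount [8] derived lower bounds for LMS from the conjectured hardness of affine degeneracy testing, as did Munteanu, Omlor, and Phillips [15] for halfspace discrepancy. From these two papers we borrow the device of detecting an incidence with two shifted copies of a point.

Quadratic lower bounds in geometry were traditionally based on 3SUM, for which Alman and Vassilevska Williams [1] have now given a truly subquadratic algorithm. Fischer [10] has rebased many of these bounds on the detection of arithmetic progressions; see also [5] and [9]. Saha, Xu, and Ye [18] obtained geometric lower bounds from SETH in superconstant dimension.

The particular difficulty with the RM estimator is that it optimizes nothing, so a reduction cannot simply plant a good hyperplane. Every subset of the data casts a vote, including the many subsets that encode nothing. Moreover, an elemental slope does not depend on the order of its points, whereas quantifiers must be taken in order.

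In Section 2 we overcome the first obstacle by simulating a combinatorial game. In Section 3 we overcome the second and prove PSPACE-completeness. Section 4 treats fixed dimensions, and Section 5 lists some remaining questions.

## 2. The Simulation.

We begin with an intermediate problem. An *interpolation game* consists of:

- integers $k,\tau\ge2$;
- disjoint lists $X_1,\dots,X_k$ of at least $\tau$ *items* each, where every item has an integer *value* (values may repeat);
- $J\ge1$ *tests* $(t_j,A_j)$, where the $t_j$ are distinct integers greater than $k$ and the $A_j$ are finite sets of integers.

A *position* is a set of items containing at most one from each list. An *extension* of a position is a position obtained by adding one item, from any unused list. A position with $k$ items is *complete*. Its *polynomial* is the polynomial $P$ of degree less than $k$ such that $P(i)$ is the value of the item from $X_i$. Since $P$ is integral at $k$ consecutive integers, it is integral at all integers.

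A complete position is *winning* if $P(t_j)\in A_j$ for all $j$. An incomplete position is *winning* if at least $\tau$ of its extensions are winning. The game is *won* if the empty position is winning.

THEOREM 2.1. *Given an interpolation game, let $s=\sum|X_i|+\sum|A_j|$, and let the integer $U$ bound $s$, $J$, and the absolute values of all numbers in the game. One can construct a set of $n=O((k+J)s)$ points in general position in $\mathbb R^{k+1}$ whose RM-slope is positive if the game is won and negative otherwise. The coordinates are integers of $O(k^4\log U)$ bits, and the construction takes $n\,(k\log U)^{O(1)}$ time.*

The rest of this section proves the theorem. We use three kinds of points. *Move points* represent items, and *gate points* carry out the tests. *Ballast points* form a majority of the data, and they force the votes of the unwanted subsets.

### 2.1. *Placing the Points.*

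Let $d=k+1$. All points have the form
$$\langle t;a,b\rangle=(t,t^2,\dots,t^{k-1},a,b).$$
For a set $I$ of $k+1$ such points with distinct parameters $t_p$, put $\lambda_p=1/\prod_{q\in I\setminus\{p\}}(t_p-t_q)$. By Lagrange's formula, $\sum\lambda_pf(t_p)=0$ for every polynomial $f$ of degree less than $k$, and $\sum\lambda_pt_p^k=1$. A nonvertical hyperplane through $I$ is a relation $b_p=f(t_p)+\theta a_p$ with such an $f$. Hence
$$\theta(I)=\frac{\sum_{p\in I}\lambda_pb_p}{\sum_{p\in I}\lambda_pa_p},\tag{1}$$
and the hyperplane exists and is unique whenever the denominator is nonzero.

Set
$$\mu=k+J-1,\qquad \bar J=\mu(\tau-1)+1,\qquad m=\mu\sum_i|X_i|.$$
Then $\mu\ge k$, $\bar J\ge k+J$, and $m\ge2\mu\tau\ge\bar J+k$. Introduce further parameters $t_j=U+j$ for $J<j\le\bar J$, and let $T=U+\bar J$ and $K=k^2(2T)^k$. Lagrange's formula and its derivative give the following bound.

> (∗) If a polynomial $f$ of degree less than $k$ satisfies $|f|\le c$ at $k$ points of $[0,T]$ that are pairwise at least $1/2$ apart, then $|f|\le Kc$ and $|f'|\le Kc$ throughout $[0,T]$.

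In particular, with $V=KU$, the polynomial of every complete position satisfies $|P|\le V$ and $|P'|\le V$ on $[0,T]$. Finally, put
$$\kappa=\frac1{16mK},\qquad G=\frac{2mK(V+1)}{\kappa},\qquad \gamma=\tfrac12(GT)^{-k^2}.$$
Note that $G$ and $G\kappa$ are integers.

**Move points.** Make $\mu$ copies of each item, and number all the copies $r=1,\dots,m$. If copy $r$ comes from an item of value $v$ in $X_i$, its point is $\langle t;-b,b\rangle$, where
$$t=i+r/G,\qquad b=v+r\kappa+\gamma t^k.$$
Here $i<t\le i+1/2$ and $0<\gamma t^k\le\kappa/2$.

**Gate points.** We attach open intervals, called *windows*, to each index $j\le\bar J$. For $j\le J$ they are the intervals $(v-\frac14,v+\frac14)$ with $v\in A_j$. For $j>J$ there is the single window $(-V-\frac14,V+\frac14)$. A window $(l,u)$ of index $j$ contributes the two *twins*
$$\langle t_j;\Omega,u\rangle\quad\text{and}\quad\langle t_j;-\Omega,l\rangle,$$
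where $\Omega$ is specified below. Let $g$ be the number of windows.

**Ballast points.** Let
$$\Delta=m-k+1-2\bar J,\qquad h^-=2m+2g+d,\qquad h^+=h^-+\Delta.$$
Since $1\le \bar J\le m-k$, we have
$$|\Delta|<m-k.\tag{2}$$
Let $F=T+2kG^k(T^k+V+1)$ and $R=F+h^++h^-$. For each integer $t$ with $F<t\le R$ there is a point $\langle t;\sigma t^k,t^k\rangle$. Its *type* $\sigma$ is $+1$ for $h^+$ of these points and $-1$ for the other $h^-$. We take $\Omega=2kG^kR^{2k}$.

Since $g\le s+\bar J$, the number of points is $n=O(m+s)=O((k+J)s)$.

A set of move points is *legal* if no two of its points come from the same list. A legal set represents a position. For any set $S$ of $k$ move points, let $P_S$ be the polynomial of degree less than $k$ with $P_S(t_p)=b_p$ for all $p\in S$. The next lemma says that $P_S$ is accurate for a legal set, and is too steep to pass through many windows for an illegal one.

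LEMMA 2.2. *Let $S$ be a set of $k$ move points.*

(a) *If $S$ is legal and $P$ is the polynomial of its position, then $|P_S(t_j)-P(t_j)|<1/4$ for all $j\le\bar J$.*

(b) *If $S$ is illegal, then $|P_S(t_j)|\le V+1$ for at most $k-1$ indices $j$.*

*Furthermore, $\sum\lambda_pb_p\ne0$ for every set of $k+1$ move points.*

PROOF: (a) If $p\in S$ comes from $X_i$, then
$$|b_p-P(t_p)|\le|b_p-P(i)|+|P(i)-P(t_p)|\le2m\kappa+mV/G\le3m\kappa.$$
Applying (∗) to $P_S-P$ gives the bound $3m\kappa K<1/4$.

(b) Two points from the same list have $|b_p-b_q|\ge\kappa/2$ and $|t_p-t_q|<m/G$. By the mean value theorem, $|P_S'|>\kappa G/(2m)=K(V+1)$ somewhere in $[0,T]$. If $|P_S(t_j)|\le V+1$ held for $k$ indices, this would contradict (∗).

For the last statement, first omit the term $\gamma t_p^k$ from each $b_p$. The remaining values and all the $t_p$ are multiples of $1/G$. The resulting sum is therefore a rational number whose denominator divides $\prod_{p<q}|Gt_p-Gt_q|$, which is at most $(GT)^{k^2}$. So this sum is either zero or at least $2\gamma$ in absolute value. The omitted terms add exactly $\gamma$. □

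### 2.2. *Signs of Elemental Slopes.*

Only four kinds of elemental slopes are needed. In particular, we never examine a set with two gate points.

LEMMA 2.3. *Let $I$ be a set of $k+1$ points.*

(a) *If $I$ consists of move points, then $\theta(I)<0$.*

(b) *If $I$ consists of a set $S$ of $k$ move points and a gate point $w$, then $\theta(I)$ has the sign of $a_w(b_w-P_S(t_w))$.*

(c) *If $I$ has no gate point and at least one ballast point, and all its ballast points have type $\sigma$, then $\theta(I)$ has sign $\sigma$.*

(d) *If $I$ has exactly one gate point $w$ and $r\ge1$ ballast points, then $\theta(I)$ has the sign of $(-1)^ra_w$.*

PROOF: In each case the parameters are distinct multiples of $1/G$ in $[0,R]$, so $R^{-k}\le|\lambda_p|\le G^k$.

In case (a), formula (1) and Lemma 2.2 give $\theta(I)=-1$.

Suppose that $I$ has exactly one gate point $w$. Then $|\lambda_wa_w|\ge2kG^kR^k$, while each of the other $k$ terms in the denominator of (1) has absolute value at most $G^kR^k$. Thus the denominator has the sign of $\lambda_wa_w$. In case (b) the numerator is
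$$\sum_{p\in I}\lambda_p(b_p-P_S(t_p))=\lambda_w(b_w-P_S(t_w)),$$
and (b) follows.

Now suppose that $I$ has a ballast point, and let $q$ range over its nonballast points. There are at most $k$ of these, and each has $|\lambda_q|\le G^{k-1}/(F-T)$. Hence $\sum_q|\lambda_q|(T^k+V+1)\le1/2$. The numerator of (1) equals $1+\sum_q\lambda_q(b_q-t_q^k)$, and so it is positive.

In case (c) the denominator equals $\sigma+\sum_q\lambda_q(a_q-\sigma t_q^k)$, which has sign $\sigma$ by the same estimate. In case (d) the points with parameter greater than $t_w$ are exactly the ballast points, so $\lambda_w$ has sign $(-1)^r$. □

We next put the points in general position, using the perturbation of Emiris and Canny [7]. Multiply all coordinates by $G^k/\gamma$. This preserves slopes and gives integer points $p_1,\dots,p_n$ with coordinates bounded in absolute value by some $C=2^{O(k^3\log U)}$. Replace $p_i$ by
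$$Zp_i+(i,i^2,\dots,i^d),\qquad\text{where } Z=1+(d+1)!\,(C+n^d)^d.$$

Consider the two determinants that give an elemental slope by Cramer's rule, and the orientation determinant of any $d+1$ points. Each is an integer polynomial in $Z$ whose coefficients have total absolute value less than the chosen $Z$. Its constant term is a Vandermonde determinant, or such a determinant times a sum of positive indices, and is nonzero. So its value is nonzero and has the sign of its leading coefficient. If the unperturbed determinant was nonzero, then it is that leading coefficient.

Thus the new points are in general position, no elemental slope is zero, and every nonzero sign given by Lemma 2.3 is preserved. The coordinates have $O(k^4\log U)$ bits. From now on $\theta$ refers to the perturbed points, while $t_p$, $a_p$, $b_p$, and $P_S$ keep their earlier meanings.

### 2.3. *Median Computation.*

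The *children* of a set $S$ with $|S|\le k$ are the sets $S\cup\{p\}$ with $p\notin S$. The *sign* of a set is the sign of its value $\theta$, which is never zero. The *balance* of $S$ is the sum of the signs of its children. If the balance is nonzero, then $S$ has the sign of its balance. We first dispose of the unwanted sets.

LEMMA 2.4. *Let $S$ be a set of at most $k+1$ points.*

(a) *If $S$ has exactly one gate point $w$ and $c\le k-1$ move points, then $S$ has the sign of $(-1)^{k-c}a_w$.*

(b) *If $S$ has no gate point and at least one ballast point, and all its ballast points have type $\sigma$, then $S$ has sign $\sigma$.*

PROOF: We use downward induction on $|S|$. For $|S|=k+1$ these are parts (d) and (c) of Lemma 2.3. Let $|S|\le k$.

(a) Adding a ballast point of either type changes neither $w$ nor $c$. Such children are a strict majority, since $h^++h^--k>m+2g$.

(b) The set $S$ has at most $k-1$ move points. By (a), the two children obtained from a pair of twins have opposite signs, so the gate points contribute zero to the balance. By induction, adding a move point or a ballast point of type $\sigma$ gives sign $\sigma$. Even if all remaining children have sign $-\sigma$, the balance multiplied by $\sigma$ is at least $m-k+\sigma\Delta$. This is positive by (2). □

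LEMMA 2.5. *A set of at most $k$ move points is positive if and only if it is legal and represents a winning position.*

PROOF: Let $S$ be such a set, and let $\ell=|S|$. Write $\pi(S)$ for the number of positive children obtained by adding a move point. Write $\Gamma(S)$ for the sum of the signs of the children obtained by adding a gate point. By Lemma 2.4(b) the ballast points contribute $\Delta$, so the balance of $S$ is
$$\Delta+\Gamma(S)+2\pi(S)-(m-\ell)=1-2\bar J-(k-\ell)+\Gamma(S)+2\pi(S).\tag{3}$$
We proceed by downward induction on $\ell$.

Let $\ell=k$. By Lemma 2.3(a), $\pi(S)=0$. By Lemma 2.3(b), the twins of a window of index $j$ contribute $2$ if $P_S(t_j)$ lies in the window, and $0$ if it lies outside the closure of the window. In the boundary case they contribute at most $2$. Windows of the same index have disjoint closures.

If $S$ is illegal, Lemma 2.2(b) gives $\Gamma(S)\le2(k-1)$, and (3) is negative. If $S$ is legal, we use Lemma 2.2(a) and the integrality of $P(t_j)$. Each index $j>J$ contributes $2$. An index $j\le J$ contributes $2$ if $P(t_j)\in A_j$ and $0$ otherwise. Hence (3) equals $1$ if the position passes all tests, and is negative otherwise.

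Now let $\ell<k$. By Lemma 2.4(a), $\Gamma(S)=0$. If $S$ is illegal, then so is every set of move points containing it. Thus $\pi(S)=0$ and (3) is negative. If $S$ is legal and its position has $e$ winning extensions, then $\pi(S)=\mu e$ by induction, and (3) becomes
$$2\mu(e-\tau+1)-1-(k-\ell).$$
This is negative if $e<\tau$. If $e\ge\tau$, it is at least $2\mu-1-k\ge k-1>0$. □

Taking $S=\emptyset$ proves Theorem 2.1.

## 3. Variable Dimension.

In an interpolation game the lists may be used in any order. To impose an order, we let each item repeat the choice made by its predecessor. An item missing from the middle of a consistent sequence can then be restored in only one way, and one winning extension is not enough.

A *sum sentence* has the form
$$Q_1z_1\in Z_1\ \cdots\ Q_kz_k\in Z_k:\quad z_1+\dots+z_k=0,$$
where $k\ge2$, each $Q_i$ is $\exists$ or $\forall$, and the $Z_i$ are nonempty lists of integer vectors of a common dimension.

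LEMMA 3.1. *Given a sum sentence with $k$ quantifiers, one can construct in polynomial time an interpolation game with $k$ lists and one test that is won if and only if the sentence is true.*

PROOF: By repeating entries, make all the $Z_i$ have the same length $\tau\ge2$. If $Q_i=\forall$, let $C_i=\{1,\dots,\tau\}$ index the entries of $Z_i$. If $Q_i=\exists$, let $C_i=\{1,\dots,\tau^2\}$ index $\tau$ copies of each entry. Write $z_i(c)$ for the vector indexed by $c\in C_i$. Put $C_0=\{1\}$ and $c_0=1$.

The items of $X_i$ are the pairs $(c',c)\in C_{i-1}\times C_i$, tagged with $i$. A *chain* of length $\ell$ is a position consisting of items
$$(c_0,c_1),\ (c_1,c_2),\ \dots,\ (c_{\ell-1},c_\ell)$$
from $X_1,\dots,X_\ell$, respectively. The empty position is the chain of length zero.

We first choose the values and the test. Let $e_1,\dots,e_{k-1}$ be the unit vectors of $\mathbb Z^{k-1}$, and let $e_0=e_k=0$. Associate with $(c',c)\in X_i$ the vector $(z_i(c),\ ce_i-c'e_{i-1})$. The vectors of a complete position sum to zero exactly when the position is a chain and $\sum z_i(c_i)=0$.

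Read each such vector as the digits of an integer $\omega$, in a base exceeding $k$ times the largest absolute entry. Then $k$ of the vectors sum to zero exactly when their integers do. Give an item of $X_i$ the value $(-1)^{k-i}(i-1)!\,(k-i+1)!\,\omega$. The $k$th finite difference of the polynomial $P$ of a complete position vanishes, so
$$P(k+1)=\sum_{i=1}^k(-1)^{k-i}\binom k{i-1}P(i)=k!\sum_{i=1}^k\omega_i,$$
where $\omega_i$ belongs to the item from $X_i$. Our single test is $t_1=k+1$, $A_1=\{0\}$.

We claim that a position with $\ell$ items is winning if and only if it is a chain and the sentence is true after $z_1,\dots,z_\ell$ are fixed to $z_1(c_1),\dots,z_\ell(c_\ell)$. We have just shown this for $\ell=k$. Assume it for $\ell+1$, and let $S$ be a position with $\ell$ items.

Suppose that $S$ is winning. Its winning extensions are chains of length $\ell+1$. Hence $S$ uses all of $X_1,\dots,X_{\ell+1}$ except one list $X_i$, and every winning extension adds an item of $X_i$. If $i\le\ell$, this item is determined by $S$. Its first component is given by the preceding item (or is $c_0$), and its second by the following item. Then $S$ has at most one winning extension, contradicting $\tau\ge2$. So $i=\ell+1$, and $S$ is a chain.

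Now let $S$ be any chain of length $\ell$. Its winning extensions correspond to the choices $c\in C_{\ell+1}$ that make the rest of the sentence true. If $Q_{\ell+1}=\forall$, there are at least $\tau$ such choices exactly when every entry of $Z_{\ell+1}$ works. If $Q_{\ell+1}=\exists$, there are at least $\tau$ exactly when some entry works. This proves the claim, and the case $\ell=0$ is the lemma. □

THEOREM 3.2. *Given $d$ and a set of points in general position in $\mathbb R^d$, with integer coordinates written in binary, it is PSPACE-complete to decide whether the RM-slope is positive. With parameter $d$, the problem is* AW[∗]*-hard.*

PROOF: Evaluate the definition of $\theta(\emptyset)$ depth first. The recursion has depth $d$ and stores at most $n$ numbers per level. Each number is an elemental slope, and so is a quotient of two determinants of polynomial length. Thus the problem is in PSPACE.

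For hardness we use the PSPACE-complete problem of evaluating a closed prenex Boolean formula whose matrix is in 3-CNF [21]. Convert it into a sum sentence as in the textbook reduction to subset sum. The vectors have one coordinate per clause. Each variable keeps its quantifier and has two vectors, one per truth value, recording how many literals of each clause that value satisfies.

For each clause, with unit vector $e$, append two existential quantifiers with lists $\{0,e\}$ and $\{-3e,-2e\}$. These can cancel a count of $1$, $2$, or $3$, but not a count of $0$. The sum sentence is therefore equivalent to the formula. Lemma 3.1 and Theorem 2.1 complete a deterministic polynomial-time reduction.

For the second statement, recall that deciding a first-order sentence on a given graph is AW[∗]-complete, with the length of the sentence as parameter [11]. Take the sentence in prenex form with $q\ge2$ variables, and number the vertices. The first $q$ quantifiers of our sum sentence are those of the given sentence, and they choose vertices.

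For each pair of variables, append an existential quantifier that chooses a pair of vertices. A last existential quantifier chooses a pattern of equalities and adjacencies that satisfies the matrix. (If there is no such pattern, the sentence is false.) We require each chosen pair to agree with the two variables and with the pattern. Each requirement equates an integer determined by one choice with an integer determined by another, so it takes one coordinate of the sum. This is a fixed-parameter reduction with $d=O(q^2)$. □

## 4. Fixed Dimension.

We use SETH [12] in the following form: for every $\delta>0$ there is a $w$ such that no bounded-error randomized algorithm decides the satisfiability of $w$-CNF formulas on $N$ variables in $O(2^{(1-\delta)N})$ time.

Running times in this section refer to the word RAM. The lower bounds also cover expected time, and real RAM algorithms that only test signs of bounded-degree polynomials with small integer coefficients in the input.

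### 4.1. *Satisfiability as Interpolation.*

We need one auxiliary reduction. For $k=2$ its target is the problem of passing a line through one point on each of several parallel lines. This problem and its relatives are studied in [9] and [10], and we claim no priority for the lemma. Grouping variables and enumerating partial sums are standard devices in reductions from SETH (compare [16]).

LEMMA 4.1. *Fix $k\ge2$, $w\ge3$, and $\delta>0$. There are integer constants $k<t_1<\dots<t_J$ with the following property. Given a $w$-CNF formula on $N$ variables, one can construct $N^{O(1)}$ families $(X_1,\dots,X_k;A_1,\dots,A_J)$ of sets of integers, in $2^{(1+\delta)N/k}N^{O(1)}$ time, such that:*

(a) *all the integers have absolute value $O(2^{(1+\delta)N/k})$, and $|X_i|\ge2^{N/k}$;*

(b) *the formula is satisfiable if and only if, for some family, some polynomial $P$ of degree less than $k$ has $P(i)\in X_i$ for all $i$ and $P(t_j)\in A_j$ for all $j$.*

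PROOF: Let $\Lambda_1,\dots,\Lambda_k$ be the Lagrange basis polynomials for the nodes $1,\dots,k$, multiplied by $(k-1)!$. They have integer coefficients. Let $c\ge k$ be the sum of the absolute values of all these coefficients. Put
$$\beta=\lceil\delta^{-1}\log_2(2c)\rceil,\quad B=2^\beta,\quad \rho=2cB,\quad D=w(B-1),\quad J=k^D,\quad t_j=\rho^j.$$

Let $L=\lceil N/(k\beta)\rceil$. After adding unused variables, an assignment is an array of digits $x_{i,e}\in\{0,\dots,B-1\}$, with $1\le i\le k$ and $0\le e<L$. A clause depends on at most $w$ digits. By interpolation, the number of violated clauses is therefore a rational polynomial $\Phi$ of degree at most $D$ in the digits. Define
$$x_i(z)=\sum_ex_{i,e}z^e,\qquad Y(t,z)=\sum_i\Lambda_i(t)x_i(z),\qquad y_j(z)=Y(z^j,z).$$

We represent the assignment by the polynomial $P(t)=Y(t,\rho)/(k-1)!$. Then
$$P(i)=x_i(\rho)\quad\text{and}\quad(k-1)!\,P(t_j)=y_j(\rho).$$
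The polynomial $y_j$ has degree less than $L+jk$, and its coefficients are integers of absolute value less than $cB=\rho/2$. Such a polynomial is determined by its value at $\rho$. Thus the single number $P(t_j)$ determines all coefficients of $y_j$.

We claim that there is an identity
$$\Phi=\sum_{j=1}^J\Phi_j(y_j),\tag{4}$$
where $\Phi_j$ is a rational polynomial of degree at most $D$ in the coefficients of $y_j$.

Write $Y(t,z)=\sum_{f=0}^{k-1}t^fu_f(z)$. Since $x_i(z)=Y(i,z)/(k-1)!$, the digits are linear combinations of the coefficients of the $u_f$. It therefore suffices to represent a product of $r$ of these coefficients, for $1\le r\le D$. Such a product is a coefficient of one of the polynomials
$$W_{\mathbf f}=u_{f_1}(z_1)\cdots u_{f_r}(z_r),\qquad \mathbf f\in\{0,\dots,k-1\}^r.$$
Expanding the definition of $y_j$ gives
$$y_j(z_1)\cdots y_j(z_r)=\sum_{\mathbf f}\bigl(z_1^{f_1}\cdots z_r^{f_r}\bigr)^j\,W_{\mathbf f},\qquad j=1,\dots,k^r.\tag{5}$$

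The monomials in parentheses are distinct nonzero elements of the field $\mathbb Q(z_1,\dots,z_r)$, so the Vandermonde matrix in (5) is nonsingular. Regard the right side as a $\mathbb Q$-linear map on arbitrary tuples $(W_{\mathbf f})$ of polynomials of degree less than $L$ in each variable. This map is injective, and so it has a linear left inverse. Hence each coefficient of $W_{\mathbf f}$ is a fixed linear combination of coefficients of the left sides of (5). Each of those is a monomial in the coefficients of a single $y_j$. This proves (4).

The $\Phi_j$ can be found by solving a linear system of size $N^{O(1)}$, so their coefficients have total length $N^{O(1)}$. Consequently we can find a prime $q=N^{O(1)}$ that exceeds the number of clauses and divides none of their denominators. An assignment is satisfying exactly when $\sum_j\Phi_j(y_j)\equiv0\pmod q$.

We form one family for each of the $q^{J-1}$ tuples $(r_1,\dots,r_J)$ of residues with sum zero. The set $X_i$ consists of all $B^L$ possible values of $x_i(\rho)$. The set $A_j$ consists of the integers of the form $y(\rho)/(k-1)!$, where $y$ is an integer polynomial of degree less than $L+jk$, with coefficients of absolute value less than $\rho/2$, such that $\Phi_j(y)\equiv r_j\pmod q$.

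The polynomials $P$ of degree less than $k$ with $P(i)\in X_i$ for all $i$ are exactly those that represent assignments. For such a $P$, the integer $P(t_j)$ lies in $A_j$ exactly when $\Phi_j(y_j)\equiv r_j$. This gives (b). All numbers are at most $\rho^{L+Jk}=O(2^{(1+\delta)N/k})$ in absolute value, because $\rho\le B^{1+\delta}$. Direct enumeration gives the time bound. □

### 4.2. *The Hyperplane Estimator.*

THEOREM 4.2. *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. No bounded-error randomized algorithm finds the sign of the RM-slope of $n$ points in $\mathbb R^d$ in $O(n^{d-1-\varepsilon})$ time. This holds even for points in general position with integer coordinates of $O(\log n)$ bits.*

PROOF: Suppose that there is such an algorithm, where we may assume $\varepsilon\le1$. Given a $w$-CNF formula, apply Lemma 4.1 with $k=d-1$ and $\delta=\varepsilon/k$. Turn each family into a game with $\tau=2$ by making two items from each element of each $X_i$.

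If the family admits a polynomial $P$ as in the lemma, then every position whose items agree with $P$ is winning, by downward induction. Conversely, a winning position extends to a complete winning position. So the game is won exactly when such a $P$ exists.

Theorem 2.1 converts each game into $n=O(2^{(1+\delta)N/k})$ points. Since $n\ge2^{N/k}$, their coordinates have $O(\log n)$ bits. Run the supposed algorithm on every point set, with $O(N)$ repetitions to reduce the error. This decides satisfiability in time
$$N^{O(1)}\,2^{(1+\delta)(k-\varepsilon)N/k}=N^{O(1)}\,2^{(1-\delta^2)N}.$$
Since $\delta$ does not depend on $w$, this contradicts SETH. □

### 4.3. *Maintaining the Line Estimator.*

In the plane a single estimate is cheap. A sequence of insertions, however, can take the place of one quantifier.

THEOREM 4.3. *Assume SETH, and fix $\varepsilon>0$. No bounded-error randomized algorithm, given a sequence of $n$ points in the plane, computes the RM-slopes of all its prefixes in $O(n^{2-\varepsilon})$ time. This holds even for points with distinct abscissas and integer coordinates of $O(\log n)$ bits.*

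PROOF: Apply Lemma 4.1 with $k=2$, and let $U=O(2^{(1+\delta)N/2})$ bound the numbers in a family. Move the first node to $t=0$, and treat $X_2$ as one more test. Add $Ut$ to the unknown line, shifting the test sets accordingly. After renaming, we have distinct positive integer constants $t_j$ and the following question: are there $v\in X=X_1$ and $s\in\{0,\dots,2U\}$ such that $v+st_j\in A_j$ for all $j$?

Let $T=\sum t_j$, and let the integer $V=O(U)$ bound all the numbers $|v\pm st_j|$. We use three groups of points.

1. For each $v\in X$ there is a *probe* $(0,v)$.
2. For each $j$ and each integer $u\in[-V,V]$ there is a *left point* $(-t_j,u+\frac14)$. There is also a *right point*, which is $(t_j,u+\frac14)$ if $u\in A_j$ and $(t_j,u-\frac14)$ otherwise.
3. There are four vertical *stacks* $E_1,\dots,E_4$. They rise in unit steps from $(-\frac12,2H)$, $(\frac12,3H)$, $(\frac34,4H)$, and $(\frac34,H)$, respectively.

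The insertions proceed in stages $s=0,\dots,2U$. The first two groups are inserted in stage $0$. At the end of stage $s$ the stacks have sizes
$$|E_1|=|E_2|=M,\qquad |E_3|=2sT+|X|,\qquad |E_4|=2sT+1.$$
Here $M=O(U)$ exceeds the final number of points outside $E_1\cup E_2$. We take the integer $H=O(U^2)$ much larger than $M+V$, and so large that every nonvertical segment with an endpoint in a stack has slope of absolute value greater than $2U$. There are $n=\Theta(U)$ insertions. For the moment, assign slope $-\infty$ to vertical segments.

Fix a stage $s$. The *balance* of a point is the number of its slopes that exceed $s$, minus the number that do not. Call a point *high* if its balance is positive, and *low* otherwise. A point is high exactly when its median slope exceeds $s$.

For points other than the probes and those of $E_1\cup E_2$, the slopes to $E_1\cup E_2$ are a majority. They make the left points and $E_3$ high, and they make the right points and $E_4$ low.

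For a point of $E_1$ or $E_2$, the left and right points cancel. The respective balances are
$$-(M-1)+M\mp|X|+|E_3|-|E_4|,$$
that is, $0$ and $2|X|$. So $E_1$ is low and $E_2$ is high.

Now consider a probe $(0,v)$. Let $\chi_j=1$ if $v+st_j\in A_j$, and $\chi_j=0$ otherwise. Among the $4V+2$ points of index $j$, its slope exceeds $s$ for $V-(v+st_j)+\chi_j$ right points and for $V+(v-st_j)$ left points. These points thus contribute $-4st_j-2(1-\chi_j)$ to its balance. The stacks $E_1$ and $E_2$ cancel. The stacks $E_3$ and $E_4$ contribute $4sT+|X|+1$, and the other probes contribute $1-|X|$. The balance is therefore
$$2-2\sum_j(1-\chi_j),$$
and the probe is high exactly when $(v,s)$ passes all tests.

If $\pi$ probes are high, then the number of high points minus the number of low points is
$$|E_3|-|E_4|+2\pi-|X|=2\pi-1.$$
Hence the RM-slope after stage $s$ exceeds $s$ if and only if some pair $(v,s)$ passes all tests.

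To remove the vertical segments, apply the shear $(x,y)\mapsto(x-\eta y,y)$, where $1/\eta$ is a sufficiently large integer of size $U^{O(1)}$. Vertical segments acquire slope $-1/\eta<0$. Every other comparison used above depends only on the signs of two nonzero multiples of $1/4$, namely $\Delta x$ and $\Delta y-s\Delta x$ for the segment concerned, and so is unchanged. A uniform scaling now makes the coordinates integers of $O(\log n)$ bits.

With $\varepsilon\le1$ and $\delta=\varepsilon/2$, the time calculation in the proof of Theorem 4.2 again contradicts SETH. □

## 5. Conclusions.

We have shown that the medians in Siegel's definition can be made to act as quantifiers, even though they all range over the same points. The consequences are as follows:

- In variable dimension, deciding the sign of the RM-slope is PSPACE-complete. Approximating the slope within any multiplicative factor is therefore PSPACE-hard.
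- There is no algorithm with running time $f(d)$ times a polynomial in the input length, unless FPT = AW[∗].
- Under SETH, the $O(n^{d-1}\log n)$ algorithm of [13] and [14] has the optimal exponent in every fixed dimension $d\ge3$.
- Under SETH, recomputation has the optimal exponent for maintaining the RM line under arbitrary insertions.

Several questions remain. Our hard instances use widely separated scales, so they leave room for much faster algorithms on random or well-conditioned data. Theorem 4.3 inserts points at arbitrary abscissas. It does not cover the moving time window, for which Bernholt and Fried [3] achieve linear update time. Finally, our proofs depend on the nesting of the medians. Is the exponent $d-1$, attained in [14], also optimal for the Theil–Sen estimator?
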